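\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Sd}{\mathbb S^d}
\newcommand{\Np}{\mathcal N_\phi}
\newcommand{\fD}{f_{D,\lambda}}
\newcommand{\fo}{f^\diamond_{D,\lambda}}

\title{Weighted Spectral Filters on Spheres:\\
A Short Proof of the Error Estimate for Noisy Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel interpolation on spheres is accurate for clean data and unstable for
noisy data. Liu, Wang, Wang and Lin stabilized it by combining quadrature
weights with a spectral filter, and their main theorem bounds the error of the
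resulting estimator. We give a short, self-contained proof of such a bound for
every positive quadrature rule, every filter parameter and all smoothness
indices in their theorem. Beyond basic facts about spherical harmonics, the
proof uses only the L\"owner--Heinz and McDiarmid inequalities. The original
statement is false as printed in two situations: when the mesh ratio is
unbounded, and when the smoothness index lies in $(2,3]$ and both the noise and
the filter parameter are very small. We give counterexamples and prove the
corrected estimate in both situations. On quasi-uniform sets we recover the
printed inequality in the whole range of parameters in which it is true.
\end{abstract}

\noindent\textbf{Key words.} Spectral filter, kernel interpolation, positive
quadrature, sampling inequality, sphere

\noindent\textbf{MSC codes.} 41A25, 65D12, 65D32

\section{Introduction}

Measurements in geophysics, meteorology and imaging are often taken at
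prescribed points of a sphere and are contaminated by noise. Kernel
interpolation (KI) reproduces the noise together with the signal, so it has to
be regularized. Tikhonov regularization was analyzed in \cite{HSW,FLZ}. Liu,
Wang, Wang and Lin \cite{LWWL} introduced the more general weighted spectral
filter (WSF) method, which weights the kernel matrix by a positive quadrature
rule and replaces its inverse by a filter of the kind used in learning theory
\cite{Gerfo}. Their main result \cite[Theorem 3.2]{LWWL} bounds the error of WSF
in a scale of Sobolev norms.

The known proof rests on estimates for the difference between an integral
operator and its discretization. These are taken from \cite{LSW}, where they are
deduced from quadrature errors for products of functions. Those errors are in
turn bounded by means of a theorem on polynomial interpolation at scattered
points \cite{NSWW} and a Marcinkiewicz--Zygmund inequality \cite{Dai}. The aim
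of this paper is to replace the whole chain by a direct argument.

Our starting point is that the square of any spherical polynomial has an
explicit majorant which the quadrature rule integrates exactly. It follows that
high frequencies are small in the discrete norm, while on low frequencies the
discrete and continuous norms agree. Nothing else about the sampling points is
needed. The contributions are as follows.

$\bullet$ \emph{A shorter proof.} Sections \ref{sec:rep} and \ref{sec:main}
contain the complete argument. It uses no lemma from \cite{LWWL,LSW,FLZ} and no
geometry of the point set, and one identity handles all smoothness indices.

$\bullet$ \emph{A sharper estimate.} Theorem \ref{thm:main} has no condition
linking the filter parameter to the mesh. Its discretization term has the best
possible order for very smooth targets on quasi-uniform sets.

$\bullet$ \emph{Two corrections.} The literal statement of
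\cite[Theorem 3.2]{LWWL} admits counterexamples, so we do not claim it verbatim.
Corollary \ref{cor:source} proves it with two corrections, and Section
\ref{sec:nec} shows that both are needed.

Section \ref{sec:wsf} recalls KI and WSF. Section \ref{sec:theory} states the
results and compares them with earlier work. Section \ref{sec:proofs} contains
the proofs.

\section{Weighted Spectral Filters for Kernel Interpolation}\label{sec:wsf}

Let $\Sd\subset\mathbb R^{d+1}$ be the unit sphere, $\omega$ its rotation
invariant probability measure, and $\|\cdot\|_2$ the norm of $L^2(\omega)$. The
data $D=\{(x_i,y_i)\}_{i=1}^{|D|}$ consist of a set
$\Lambda=\{x_i\}\subset\Sd$ of distinct points and values
\[
 y_i=f^*(x_i)+\varepsilon_i ,
\]
where the $\varepsilon_i$ are independent, have mean zero, and satisfy
$|\varepsilon_i|\le M$.

\subsection{Kernel interpolation on the sphere}

Let $\{Y_{k,\ell}\}_{\ell=1}^{Z(d,k)}$ be a real orthonormal basis of the
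spherical harmonics of degree $k$. Write $\Pi_n$ for the spherical polynomials
of degree at most $n$, and $N_n=\dim\Pi_n$. We use the standard facts
\begin{equation}\label{eq:addition}
 \sum_{\ell}Y_{k,\ell}(x)^2=Z(d,k)\sim(k+1)^{d-1}\quad(x\in\Sd),
 \qquad N_n\sim(n+1)^d .
\end{equation}
Throughout, the kernel is
\begin{equation}\label{eq:kernel}
 \phi(x\cdot x')=\sum_{k,\ell}\hat\phi_kY_{k,\ell}(x)Y_{k,\ell}(x'),
 \qquad \hat\phi_k\sim(k+1)^{-2\gamma},\quad 2\gamma>d .
\end{equation}
Its native space $\Np$ has the inner product
$\langle f,g\rangle_\phi=\sum_{k,\ell}\hat\phi_k^{-1}\hat f_{k,\ell}\hat g_{k,\ell}$,
where $\hat f_{k,\ell}=\int fY_{k,\ell}\,d\omega$. With
$\phi_x(x')=\phi(x\cdot x')$ we have $\langle f,\phi_x\rangle_\phi=f(x)$, so
convergence in $\Np$ implies uniform convergence. KI returns
$\sum_ia_i\phi_{x_i}$ with $\mathbf a=\Phi^{-1}\mathbf y$, where
$\mathbf y=(y_i)_i$ and $\Phi=(\phi(x_i\cdot x_j))_{i,j}$ is positive definite.

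The mesh norm, separation radius and mesh ratio of $\Lambda$ are
\[
 h_\Lambda=\max_{x\in\Sd}\min_i\operatorname{dist}(x,x_i),\qquad
 q_\Lambda=\tfrac12\min_{i\ne j}\operatorname{dist}(x_i,x_j),\qquad
 \tau_\Lambda=h_\Lambda/q_\Lambda .
\]
The set is $\theta$-quasi-uniform if $\tau_\Lambda\le\theta$. Comparing volumes
of caps gives $h_\Lambda^{-d}\lesssim|D|\lesssim q_\Lambda^{-d}$.

\subsection{Weighted spectral filters}

Weights $w_i>0$ form a positive quadrature rule of order $s\in\{1,2,\dots\}$ on
$\Lambda$ if
\begin{equation}\label{eq:quad}
 \sum_iw_ip(x_i)=\int_{\Sd}p\,d\omega\qquad\text{for all }p\in\Pi_s .
\end{equation}
Such rules exist for $s\le c_d/h_\Lambda$, where $c_d>0$ depends only on $d$
\cite{MNW,NPW}. We need this fact only for the counterexamples. Put
\[
 |w|=\Big(\sum_iw_i^2\Big)^{1/2},\qquad W=\operatorname{diag}(w_i),\qquad
 \Psi=W^{1/2}\Phi W^{1/2},\qquad \kappa=\|\Psi\| .
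\]
Since $\sum_iw_i=1$, we have
$\hat\phi_0\le\sum_{i,j}w_iw_j\phi(x_i\cdot x_j)\le\kappa\le
\operatorname{tr}\Psi=\phi(1)$.

\begin{definition}[{\cite{Gerfo,LWWL}}]
A family $g_\lambda:[0,\kappa]\to\mathbb R$, $0<\lambda\le\kappa$, is a filter
with qualification $\nu_g>0$ if there are constants $b$ and $\tilde C_v$ such
that, for $0<\sigma\le\kappa$ and $0\le v\le\nu_g$,
\begin{equation}\label{eq:filter}
 |g_\lambda(\sigma)|\le b/\lambda,\qquad |\sigma g_\lambda(\sigma)|\le b,\qquad
 |1-\sigma g_\lambda(\sigma)|\,\sigma^v\le\tilde C_v\lambda^v .
\end{equation}
The WSF estimator is
\begin{equation}\label{eq:wsf}
 \fD=\sum_ia_i\phi_{x_i},\qquad
 \mathbf a=W^{1/2}g_\lambda(\Psi)W^{1/2}\mathbf y .
\end{equation}
\end{definition}

Tikhonov regularization, $g_\lambda(\sigma)=(\sigma+\lambda)^{-1}$, has
qualification $1$. Landweber iteration and spectral cut-off have every
qualification. As $\Psi$ is positive definite, the value $g_\lambda(0)$ does not
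affect \eqref{eq:wsf}, and we set it to $0$.

\section{Theoretical Results}\label{sec:theory}

We first state the error estimate and its consequences. We then show why the
statement in \cite{LWWL} has to be corrected, and compare the proofs.

\subsection{Approximation rate analysis}

Fix $\alpha\ge1$ and $0\le\beta\le1$. The target is measured in
$\mathcal N_\varphi$ and the error in $\mathcal N_\psi$, where
$\hat\varphi_k=\hat\phi_k^\alpha$ and $\hat\psi_k=\hat\phi_k^\beta$. That is,
\[
 \|f\|_\varphi^2=\sum_{k,\ell}\hat\phi_k^{-\alpha}\hat f_{k,\ell}^2,\qquad
 \|f\|_\psi^2=\sum_{k,\ell}\hat\phi_k^{-\beta}\hat f_{k,\ell}^2 .
\]
Unless stated otherwise, the constants in $\lesssim$ and $\sim$ depend only on
$d,\gamma,\alpha,\beta$ and the constants in \eqref{eq:kernel} and
\eqref{eq:filter}. Let $\fo$ be the estimator \eqref{eq:wsf} computed from the
clean values $f^*(x_i)$. As in \cite{LWWL}, we bound $\|\fD-f^*\|_\psi$ by the
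sum of the fitting error $\|\fo-f^*\|_\psi$ and the stability error
$\|\fD-\fo\|_\psi$.

\begin{theorem}\label{thm:main}
Let $\{w_i\}$ be any positive quadrature rule of order $s$ on $\Lambda$, let
$g_\lambda$ be a filter with qualification $\nu_g>0$, and let
$0<\lambda\le\kappa$ and $f^*\in\mathcal N_\varphi$. Then
\begin{equation}\label{eq:fit}
 \|\fo-f^*\|_\psi\lesssim
 \Big(\lambda^{\min\{\frac{\alpha-\beta}2,\nu_g\}}
 +s^{-\gamma(\min\{\alpha,2\}-\beta)}\Big)\|f^*\|_\varphi .
\end{equation}
Moreover, for $0<\delta<1$, with confidence $1-\delta$,
\begin{equation}\label{eq:stab}
 \|\fD-\fo\|_\psi\lesssim
 \Big(1+\frac{s^{-2\gamma}}\lambda\Big)
 M\lambda^{-\frac{d+2\gamma\beta}{4\gamma}}\,|w|\,\sqrt{\log\frac3\delta}.
\end{equation}
\end{theorem}

We now specialize to the setting of \cite[Theorem 3.2]{LWWL}, in which
\begin{equation}\label{eq:hyp}
 s\ge c\,h_\Lambda^{-1},\qquad
 h_\Lambda^\gamma\lambda^{-1/2}(\tau_\Lambda^d+1)\le C_1 .
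\end{equation}
The second condition is a hypothesis of that theorem. The first comes from the
algorithm in \cite{LWWL}, which takes $s$ as large as possible, so that
$s\sim h_\Lambda^{-1}$. It is not repeated in the theorem, but we show below
that it cannot be dropped. The conclusion printed there is that, with confidence
$1-\delta$,
\begin{equation}\label{eq:printed}
\begin{gathered}
 \|\fD-f^*\|_\psi\le C_2R,\\
 R:=M\lambda^{-\frac{d+2\gamma\beta}{4\gamma}}|D|^{-1/2}\log\frac3\delta
 +\lambda^{\min\{\frac{1-\beta}2,\nu_g\}}s^{-\gamma}\,\mathcal I_{\{\alpha>3\}}
 +\lambda^{\min\{\frac{\alpha-\beta}2,\nu_g\}},
\end{gathered}
\end{equation}
where $\mathcal I$ denotes an indicator and $C_2$ is independent of
$\Lambda,s,\lambda,M,\delta$. In the next two corollaries and their proofs,
constants may also depend on $\|f^*\|_\varphi$ and on the constants that appear
in the hypotheses.

\begin{corollary}\label{cor:source}
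In the setting of Theorem \ref{thm:main}, assume \eqref{eq:hyp} with any fixed
$c,C_1>0$.
\begin{enumerate}
\item[(i)] Let $\Lambda$ be $\theta$-quasi-uniform. Then \eqref{eq:printed}
holds for $1\le\alpha\le2$ and for $\alpha>3$. For $2<\alpha\le3$ it holds
provided that, for some fixed $c'>0$,
\begin{equation}\label{eq:floor}
 R\ge c'|D|^{-\gamma(2-\beta)/d}.
\end{equation}
This is the case, for example, whenever $M\ge|D|^{1/2-\gamma/d}$.
\item[(ii)] For arbitrary $\Lambda$ and all $\alpha\ge1$, \eqref{eq:printed}
holds with $|w|$ in place of $|D|^{-1/2}$ and $\mathcal I_{\{\alpha>2\}}$ in
place of $\mathcal I_{\{\alpha>3\}}$. Here
$|w|\lesssim\tau_\Lambda^{d/2}|D|^{-1/2}$.
\end{enumerate}
\end{corollary}

In particular, the corrections do not affect the rates for noise of fixed size
on quasi-uniform sets. The case $\beta=0$ of the next statement contains
\cite[Corollary 3.4]{LWWL}.

\begin{corollary}\label{cor:rate}
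In the setting of Theorem \ref{thm:main}, let $\Lambda$ be
$\theta$-quasi-uniform, $s\ge ch_\Lambda^{-1}$, $\nu_g\ge(\alpha-\beta)/2$ and
$\lambda\sim|D|^{-\frac{2\gamma}{2\gamma\alpha+d}}$. Then, for every
$\alpha\ge1$, with confidence $1-\delta$,
\[
 \|\fD-f^*\|_\psi\lesssim
 (1+M)\,|D|^{-\frac{\gamma(\alpha-\beta)}{2\gamma\alpha+d}}\log\frac3\delta .
\]
\end{corollary}

\subsection{Necessity of the corrections}\label{sec:nec}

The counterexamples rest on the following lower bounds, which play no part in
the proof of Theorem \ref{thm:main}.

\begin{proposition}\label{prop:lower}
\leavevmode
\begin{enumerate}
\item[(i)] Every $f\in\operatorname{span}\{\phi_{x_i}\}$ satisfies
$\|f-1\|_\psi\gtrsim|D|^{-\gamma(2-\beta)/d}$.
\item[(ii)] Let $f^*=0$, let $\varepsilon_i=\pm M$ with equal probabilities, and
let $g_\lambda$ be the Tikhonov filter. Then $\|\fD\|_\phi\gtrsim M|w|$ with
probability at least $3/16$.
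\item[(iii)] If $s\ge2$ and an open hemisphere contains exactly $n_0$ points of
$\Lambda$, then $|w|\gtrsim n_0^{-1/2}$.
\end{enumerate}
\end{proposition}

\emph{The range $2<\alpha\le3$.} By (i), condition \eqref{eq:floor} is necessary
for \eqref{eq:printed} to hold with $f^*=1$. It does not follow from
\eqref{eq:hyp}. To see this, take spectral cut-off, quasi-uniform sets with
$h_\Lambda\to0$, $s\sim h_\Lambda^{-1}$, and $\lambda$ a sufficiently large
fixed multiple of $h_\Lambda^{2\gamma}$. Then \eqref{eq:hyp} holds. If $M>0$
tends to zero fast enough, then
\[
 R=O\big(|D|^{-\gamma(\alpha-\beta)/d}\big)=o\big(|D|^{-\gamma(2-\beta)/d}\big),
\]
so \eqref{eq:printed} fails. The small-noise rate $|D|^{-\gamma\alpha/d}$ of
\cite[Corollary 3.5]{LWWL} fails for $\alpha>2$ for the same reason. The gap in
\cite{LWWL} is an application of the Cordes inequality with exponent $\alpha-1$,
which is allowed only for $\alpha\le2$. Part (i) also shows that the last term
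of \eqref{eq:fit} has optimal order when $\alpha\ge2$ and $s\sim|D|^{1/d}$.

\emph{Unbounded mesh ratio.} Fix $\lambda\in(0,\hat\phi_0]$ and let $K>1$. Start
from a maximal $\eta$-separated subset of $\Sd$, and add points in one closed
hemisphere for as long as the set stays $\eta/K$-separated. The resulting set
has $h_\Lambda\le\eta$, $\tau_\Lambda\le2K$ and $|D|\gtrsim(K/\eta)^d$, and the
opposite open hemisphere contains $n_0\lesssim\eta^{-d}$ of its points. For
small $\eta$ and $s\sim h_\Lambda^{-1}$, condition \eqref{eq:hyp} holds. By
(iii), however the weights are chosen,
\[
 |w|\gtrsim K^{d/2}|D|^{-1/2}\gtrsim\tau_\Lambda^{d/2}|D|^{-1/2}.
\]
Now take $\beta=1$ and $\delta=1/8$, and let $M\to\infty$. By (ii),
\eqref{eq:printed} would force
$C_2\lambda^{-(d+2\gamma)/(4\gamma)}\gtrsim K^{d/2}$ for every $K$, which is
impossible. Thus the factor $\tau_\Lambda^{d/2}$ in Corollary
\ref{cor:source}(ii) is needed. The factor $|D|^{-1/2}$ in \cite{LWWL} is taken
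from \cite{FLZ}, whose error estimates assume $w_i\lesssim|D|^{-1}$.

\emph{The order of the rule.} Suppose that $s$ is held fixed while $\Lambda$ is
refined. A convex combination of two rules puts all but an arbitrarily small
part of the weight on a fixed subset $\Lambda_0$. If $f^*\ne0$ is a polynomial
vanishing on $\Lambda_0$, then $\fo$ can be made arbitrarily small in this way,
whatever $h_\Lambda$ and $\lambda$ are. For $\alpha=1$ and $\beta=0$ this
contradicts \eqref{eq:printed}. Hence the first condition in \eqref{eq:hyp}
cannot simply be omitted.

\subsection{Related work}

The integral operator approach on spheres was developed in \cite{FLZ,LSW} and
applied to general filters in \cite{LWWL}. Lin \cite{Lin} extended it to
sub-Gaussian noise and to targets outside $\Np$, which we do not treat. His
noise estimate \cite[Proposition 3.4]{Lin} is already expressed through
$\sum_iw_i^2$. From these papers we keep the operator representation, the split
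into stability and fitting errors, and the use of the effective dimension
\cite{CDV}. The L\"owner--Heinz inequality, in the equivalent form of the Cordes
inequality, and a telescoping of operator powers also appear in \cite{LWWL}.

Our proof differs in two respects. First, \cite{LSW,Lin} bound operator
differences, make them small by taking $\lambda$ large enough, and then deduce
sampling inequalities. We prove the sampling inequality \eqref{eq:sampling}
directly. It compares the two operators with no smallness condition, and neither
polynomial interpolation nor the separation radius enters. Second, we truncate
$f^*$ to a polynomial before telescoping. All remainders then contain only high
frequencies, which gives one argument for all $\alpha$ and the optimal
discretization term.

Several ingredients have close predecessors. Up to its constant, Lemma
\ref{lem:major} is a special case of Dai's inequality \cite[Theorem 2.1]{Dai}.
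The short proof given here is in essence Schur's argument for the norm of a
Hadamard product \cite{Schur}. The dyadic summation in Lemma \ref{lem:tail} is
used in the same way by Lu and Wang \cite{LuWang}. The bound \eqref{eq:dual} is
a form of the duality argument by which Schaback \cite{Schaback} doubled the
rate of KI; see \cite{KSW} for the intermediate rates. On Lipschitz domains,
Wenzel \cite{Wenzel} proved that kernel approximation saturates at the doubled
rate. Proposition \ref{prop:lower}(i) is an elementary spherical instance of
this phenomenon. Like lower bounds for cubature \cite{Hesse}, it is proved with
a test function that vanishes on $\Lambda$.

\section{Proofs}\label{sec:proofs}

The proof of Theorem \ref{thm:main} uses two classical inequalities.

\emph{L\"owner--Heinz} (see \cite{Pedersen}). If $A\le B$ are bounded, positive
and invertible operators on a Hilbert space, then $A^u\le B^u$ and
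$B^{-u}\le A^{-u}$ for $0\le u\le1$.

\emph{McDiarmid} \cite{McD}. If a function $X$ of independent random variables
changes by at most $c_i$ when only the $i$th variable is changed, then
$\mathbb P[X>\mathbb EX+u]\le\exp(-2u^2/\sum_ic_i^2)$ for $u>0$.

\subsection{Operator representation for WSF}\label{sec:rep}

From now on $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and all operator norms
refer to $\Np$. Write $\|f\|_w^2=\sum_iw_if(x_i)^2$. Define positive operators
on $\Np$ by $LY_{k,\ell}=\hat\phi_kY_{k,\ell}$ and
$Tf=\sum_iw_if(x_i)\phi_{x_i}$. Then
\begin{equation}\label{eq:forms}
 \langle Lf,g\rangle=\int fg\,d\omega,\qquad
 \langle Tf,g\rangle=\sum_iw_if(x_i)g(x_i),\qquad
 \|f\|_\psi=\|L^af\|,\quad a:=\frac{1-\beta}2 .
\end{equation}
The sampling operator $Sf=(\sqrt{w_i}f(x_i))_i$ satisfies $S^*S=T$ and
$SS^*=\Psi$, so $T$ has a finite spectrum contained in $[0,\kappa]$. The
identity $S^*g(SS^*)=g(S^*S)S^*$ holds for polynomials $g$, and hence for every
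function $g$. Therefore $\fD=g_\lambda(T)\sum_iw_iy_i\phi_{x_i}$. With
$r(\sigma)=1-\sigma g_\lambda(\sigma)$, this gives
\begin{equation}\label{eq:rep}
 f^*-\fo=r(T)f^*,\qquad
 \fD-\fo=\sum_iw_i\varepsilon_i\,g_\lambda(T)\phi_{x_i}.
\end{equation}
Finally, put
\[
 m=\lfloor s/2\rfloor,\qquad \rho=s^{-2\gamma},\qquad
 A=T+\rho I,\qquad B=L+\rho I,
\]
and let $P$ be the truncation of the harmonic expansion at degree $m$. It is the
orthogonal projection onto $\Pi_m$ in both $\Np$ and $L^2(\omega)$. By
\eqref{eq:quad}, $\|p\|_w=\|p\|_2$ for $p\in\Pi_m$. Since $m+1\sim s$,
\begin{equation}\label{eq:split}
 \hat\phi_k\gtrsim\rho\quad(k\le m),\qquad \hat\phi_k\lesssim\rho\quad(k>m).
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}

We need two lemmas. The first controls the rule beyond its degree of exactness.

\begin{lemma}\label{lem:major}
For every $n\ge0$ and $p\in\Pi_n$, we have
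$\|p\|_w^2\le(N_{n+m}/N_m)\|p\|_2^2$.
\end{lemma}

\begin{proof}
List the harmonics as $Y_1,Y_2,\dots$ in order of degree. For $j\le N_m$ expand
$pY_j=\sum_{l\le N_{n+m}}c_{jl}Y_l$, and put
$u_l=\sum_{j\le N_m}c_{jl}Y_j\in\Pi_m$. Since $\sum_{j\le N_m}Y_j^2=N_m$ by
\eqref{eq:addition},
\[
 N_m\,p=\sum_jY_j\cdot pY_j=\sum_lY_lu_l,\qquad
 \sum_l\|u_l\|_2^2=\sum_{j,l}c_{jl}^2=\sum_j\|pY_j\|_2^2=N_m\|p\|_2^2 .
\]
By the Cauchy--Schwarz inequality, $N_m^2p^2\le N_{n+m}\sum_lu_l^2$ at every
point. Apply the quadrature rule to both sides. It is positive, and it is exact
for the right-hand side.
\end{proof}

The second lemma bounds high frequencies and compares $A$ with $B$.

\begin{lemma}\label{lem:tail}
For $e,f\in\Np$ with $Pe=0$, and for $|t|\le1/2$,
\begin{gather}
 \|e\|_2+\|e\|_w\lesssim\rho^{1/2}\|e\|,\label{eq:tail}\\
 \|A^tf\|\sim\|B^tf\|.\label{eq:equiv}
\end{gather}
In particular, $\|f\|_\psi\le\|B^af\|\lesssim\|A^af\|$.
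\end{lemma}

\begin{proof}
The bound for $\|e\|_2$ follows from \eqref{eq:split}. Let $e^{(j)}$ be the part
of $e$ with degrees in $[2^j(m+1),2^{j+1}(m+1))$. By Lemma \ref{lem:major} and
$\gamma>d/2$,
\[
 \|e\|_w\le\sum_{j\ge0}\|e^{(j)}\|_w\lesssim\sum_{j\ge0}2^{jd/2}\|e^{(j)}\|_2
 \lesssim\sum_{j\ge0}2^{jd/2}(2^js)^{-\gamma}\|e\|\lesssim\rho^{1/2}\|e\| .
\]
As $\|Pf\|_w=\|Pf\|_2$, the triangle inequality now gives
\begin{equation}\label{eq:sampling}
 \big|\,\|f\|_w-\|f\|_2\big|\le\|f-Pf\|_w+\|f-Pf\|_2\lesssim\rho^{1/2}\|f\| .
\end{equation}
Hence $\|f\|_w^2+\rho\|f\|^2\sim\|f\|_2^2+\rho\|f\|^2$. By \eqref{eq:forms} this
says that $C^{-1}B\le A\le CB$ for a constant $C$, and the L\"owner--Heinz
inequality yields \eqref{eq:equiv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Fitting error.} We may assume $\|f^*\|_\varphi=1$. Write
$(\alpha-1)/2=J+t$, where $J=\lfloor\alpha/2\rfloor$ and $|t|\le1/2$. Define
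\[
 p_j=L^{-j}Pf^*\in\Pi_m\quad(0\le j\le J),\qquad
 e_0=f^*-p_0,\qquad e_j=p_{j-1}-Tp_j\quad(1\le j\le J).
\]
Telescoping gives
\begin{equation}\label{eq:tele}
 f^*=T^Jp_J+e_0+\sum_{j=1}^JT^{j-1}e_j .
\end{equation}
Functions of $T$ commute, $\|T\|\le\phi(1)$ and $\|r(T)\|\le1+b$. Therefore
\eqref{eq:rep}, Lemma \ref{lem:tail} and \eqref{eq:tele} imply
\begin{equation}\label{eq:three}
 \|\fo-f^*\|_\psi\lesssim\|A^ar(T)f^*\|
 \lesssim\|A^{a+t}T^Jr(T)\|\,\|A^{-t}p_J\|+\sum_{j=0}^J\|A^ae_j\| .
\end{equation}
Since $a+t+J=(\alpha-\beta)/2$ and $\kappa\le\phi(1)$, the conditions
\eqref{eq:filter} give
\[
 \|A^{a+t}T^Jr(T)\|
 \le\sup_{0\le\sigma\le\kappa}|r(\sigma)|(\sigma+\rho)^{\frac{\alpha-\beta}2}
 \lesssim\lambda^{\min\{\frac{\alpha-\beta}2,\nu_g\}}+\rho^{\frac{\alpha-\beta}2}.
\]
By \eqref{eq:equiv}, and because $\hat\phi_k+\rho\sim\hat\phi_k$ for $k\le m$,
\[
 \|A^{-t}p_J\|\sim\|B^{-t}p_J\|\sim\|L^{-t}p_J\|=\|Pf^*\|_\varphi\le1 .
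\]

It remains to bound the $e_j$. Clearly $Pe_0=0$, and
$\|e_0\|\lesssim\rho^{(\alpha-1)/2}$ by \eqref{eq:split}. For $1\le j\le J$ we
have $e_j=(L-T)p_j$. By \eqref{eq:forms} and the exactness of the rule on
$\Pi_{2m}$, this function is also orthogonal to $\Pi_m$, and in particular to
$p_{j-1}$. Hence, by \eqref{eq:tail},
\begin{equation}\label{eq:dual}
 \|e_j\|^2=-\langle Tp_j,e_j\rangle\le\|p_j\|_w\|e_j\|_w
 \lesssim\|p_j\|_2\,\rho^{1/2}\|e_j\| .
\end{equation}
Here $\|p_j\|_2\lesssim\|f^*\|_\varphi=1$ because $2j\le\alpha$, so
$\|e_j\|\lesssim\rho^{1/2}$. Using $Pe_j=0$, \eqref{eq:equiv}, \eqref{eq:split}
and $\rho\le1$, we get
\[
 \|A^ae_j\|\sim\|B^ae_j\|\lesssim\rho^a\|e_j\|
 \lesssim\rho^{(\min\{\alpha,2\}-\beta)/2}\qquad(0\le j\le J).
\]
Inserting these bounds into \eqref{eq:three} proves \eqref{eq:fit}.

\medskip
\emph{Stability error.} By Lemma \ref{lem:tail}, for every $x\in\Sd$,
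\[
 \|g_\lambda(T)\phi_x\|_\psi\lesssim
 \|A^ag_\lambda(T)(A+\lambda I)^{1/2}\|\;\|(A+\lambda I)^{-1/2}\phi_x\| .
\]
By \eqref{eq:filter}, the first factor is at most
\[
 \sup_{0\le\sigma\le\kappa}(\sigma+\rho+\lambda)^{1-\beta/2}|g_\lambda(\sigma)|
 \le b\,(2+\rho/\lambda)\,\lambda^{-\beta/2}.
\]
For the second factor, \eqref{eq:equiv} with $t=1/2$ gives
$L+\lambda I\le C(A+\lambda I)$. Together with \eqref{eq:addition}, this yields
\[
 \|(A+\lambda I)^{-1/2}\phi_x\|^2\lesssim\|(L+\lambda I)^{-1/2}\phi_x\|^2
 =\sum_{k\ge0}\frac{\hat\phi_kZ(d,k)}{\hat\phi_k+\lambda}
 \lesssim\sum_{k\ge1}\frac{k^{d-1}}{1+\lambda k^{2\gamma}}
 \lesssim\lambda^{-\frac d{2\gamma}},
\]
where the last sum is split at $k=\lambda^{-1/(2\gamma)}$. Thus the vectors
$v_i=w_ig_\lambda(T)\phi_{x_i}$ satisfy
\[
 V:=M\Big(\sum_i\|v_i\|_\psi^2\Big)^{1/2}
 \lesssim(1+\rho/\lambda)\,M\lambda^{-\frac{d+2\gamma\beta}{4\gamma}}|w| .
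\]
By \eqref{eq:rep}, the stability error is $X=\|\sum_i\varepsilon_iv_i\|_\psi$.
The $\varepsilon_i$ are independent and centered, so
$\mathbb EX\le(\mathbb EX^2)^{1/2}\le V$. Changing $\varepsilon_i$ changes $X$
by at most $2M\|v_i\|_\psi$. By McDiarmid's inequality, with confidence
$1-\delta$,
\[
 X\le V\big(1+\sqrt{2\log(1/\delta)}\big)\le3V\sqrt{\log(3/\delta)} .
\]
This proves \eqref{eq:stab}.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:source}]
We begin with (ii). By \eqref{eq:hyp},
$\rho\lesssim h_\Lambda^{2\gamma}\lesssim\lambda\le\phi(1)$. Hence the first
factor in \eqref{eq:stab} is bounded, and
\[
 s^{-\gamma(\min\{\alpha,2\}-\beta)}=
 \begin{cases}
 \rho^{\frac{\alpha-\beta}2}\lesssim\lambda^{\min\{\frac{\alpha-\beta}2,\nu_g\}},
   &\alpha\le2,\\[2pt]
 \rho^{\frac{1-\beta}2}s^{-\gamma}
   \lesssim\lambda^{\min\{\frac{1-\beta}2,\nu_g\}}s^{-\gamma},&\alpha>2.
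 \end{cases}
\]
As $\log(3/\delta)>1$, the sum of \eqref{eq:fit} and \eqref{eq:stab} gives the
asserted inequality. To bound $|w|$, take $p=\sum_{j\le N_m}Y_j(x_i)Y_j$. Then
$w_iN_m^2=w_ip(x_i)^2\le\|p\|_w^2=N_m$, and so
\[
 |w|^2\le\max_iw_i\le N_m^{-1}\lesssim s^{-d}\lesssim h_\Lambda^d
 =\tau_\Lambda^dq_\Lambda^d\lesssim\tau_\Lambda^d|D|^{-1}.
\]

For (i), quasi-uniformity gives $|w|^2\lesssim s^{-d}\lesssim|D|^{-1}$. If
$\alpha\notin(2,3]$, the two indicators agree and (ii) is \eqref{eq:printed}. If
$2<\alpha\le3$, the last term in \eqref{eq:fit} is
$s^{-\gamma(2-\beta)}\lesssim|D|^{-\gamma(2-\beta)/d}\lesssim R$ by
\eqref{eq:floor}, and \eqref{eq:printed} follows again. Finally,
$M\ge|D|^{1/2-\gamma/d}$ implies $R\gtrsim M|D|^{-1/2}\ge|D|^{-\gamma/d}$, which
gives \eqref{eq:floor}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Since $h_\Lambda^{2\gamma}\lesssim|D|^{-2\gamma/d}\lesssim\lambda$, condition
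\eqref{eq:hyp} holds. Apply Corollary \ref{cor:source}(i) with the noise bound
$1+M$. The first and third terms of $R$ have at most the stated order. The
second is $\lesssim s^{-\gamma}\lesssim|D|^{-1/2}$, which is smaller.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}

\begin{proof}
(i) Choose $n$ with $N_n\ge2|D|$ and $n+1\lesssim|D|^{1/d}$. The polynomials in
$\Pi_n$ that vanish on $\Lambda$ form a space of dimension at least $N_n/2$. Let
$\{u_j\}$ be an $L^2$-orthonormal basis of this space, and put
$F=N_n^{-1}\sum_ju_j^2\in\Pi_{2n}$. Then $F$ vanishes on $\Lambda$, so
$\langle f,F\rangle=0$, and $\int F\,d\omega\ge1/2$. Also $0\le F\le1$, because
the squares of any orthonormal basis of $\Pi_n$ sum to $N_n$. Hence
\[
 \frac1{2\hat\phi_0}\le\langle1,F\rangle=\langle1-f,F\rangle
 \le\|1-f\|_\psi\,\|F\|_2\max_{k\le2n}\hat\phi_k^{-\frac{2-\beta}2}
 \lesssim\|1-f\|_\psi\,|D|^{\gamma(2-\beta)/d}.
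\]

(ii) Here $(T+\lambda I)\fD=\sum_iw_i\varepsilon_i\phi_{x_i}$. Taking the inner
product with the constant function $1$ shows that $\xi=\sum_iw_i\varepsilon_i$
satisfies $|\xi|\le2\phi(1)\hat\phi_0^{-1/2}\|\fD\|$. We have
$\mathbb E\xi^2=M^2|w|^2$ and $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2$. For the
event $G=\{|\xi|\ge M|w|/2\}$, the Cauchy--Schwarz inequality gives
\[
 \tfrac34\,\mathbb E\xi^2\le\mathbb E[\xi^2\mathcal I_G]
 \le\sqrt{3\,\mathbb P[G]}\;\mathbb E\xi^2 .
\]
Hence $\mathbb P[G]\ge3/16$.

(iii) Let the hemisphere be $\{x:x\cdot z>0\}$ with $z\in\Sd$. The polynomial
$(x\cdot z)^2+x\cdot z$ has integral $1/(d+1)$, is at most $2$, and is
nonpositive outside the hemisphere. By \eqref{eq:quad}, the $n_0$ points in the
hemisphere carry total weight at least $1/(2d+2)$. This weight is at most
$n_0^{1/2}|w|$.
\end{proof}

\end{document}
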